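\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximation of Functions over Manifolds from Grossly Corrupted Samples: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of a function over an unknown $d$-dimensional manifold $\MM\subset\RR^n$ when an adversary overwrites $s$ entries of every sample location and $s'$ entries of the evaluation point.
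Let $D$ be the least number of nonzero entries in a secant or a tangent vector of $\MM$.
We prove a dichotomy for every closed $C^{m+1}$ manifold.
If $2(s+s')<D$, a Moving Least-Squares scheme attains the order $\OO(h^{m+1})$ of clean data, where $h$ is the fill distance, although the manifold itself cannot be reconstructed.
Otherwise, no method converges uniformly over the translates and small perturbations of $\MM$.
Generically $D\ge n-2d$, so almost a quarter of every point may be overwritten, or almost half of every sample if the evaluation point is clean.
Below the threshold, Stone's optimal regression rate is also retained when the function values carry independent noise of fixed variance.
Under a quantitative form of the condition, our constants do not depend on $n$, and a randomized implementation of the approximation scheme reads only $\OO(\log N)$ entries of each of the $N$ samples.
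\end{abstract}

\noindent\textbf{keywords:} Regression over manifolds, Moving Least-Squares, Cellwise outliers, Breakdown point, Sublinear algorithms

\section{Introduction}
Data of very large dimension can be handled by local methods when they lie on a manifold of small dimension.
The same large dimension, however, makes it unlikely that any data point is recorded correctly in all of its entries.
Images have occluded or saturated pixels, and large arrays of sensors always have some that fail.
Such errors are known as \textit{cellwise outliers} \cite{AVYZ,RR}.
They do not shrink as the sample grows, they make Euclidean distances meaningless, and discarding the affected points would leave no data.

For clean locations the theory is well developed.
Local polynomial regression converges at a rate governed by the intrinsic dimension $d$ \cite{BL,CW}.
Sober, Aizenbud and Levin \cite{SAL}, building on the Moving Least-Squares (MLS) methods of \cite{Levin,SL}, obtained the deterministic order $\OO(h^{m+1})$ at a cost linear in the ambient dimension $n$.
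Their scheme is intended for noisy locations, as is the later one of \cite{FL}.
However, their approximation theorem concerns clean samples, and the extension that they indicate requires the noise to vanish in the limit.
Subsequent analyses treat noise that is small compared with the reach, or that follows a prescribed model (e.g., \cite{AL,AS,LY,WM}).
Gross errors fall outside these models.

Gross errors are understood better when the structure is linear or known.
A vector in a known subspace can be decoded as long as the number of errors is less than half of the minimal distance \cite{CT}, and there are algorithms for known manifolds and generative models \cite{HB,DGE}.
Linear structure also helps in estimating a mean \cite{LPRT}.
Robust PCA recovers an unknown incoherent subspace when the errors are placed at random \cite{CLMW}, or occupy a small, rank dependent fraction of each row and each column \cite{HKZ}.
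The work closest to ours is the nonlinear robust PCA of Lyu et al.\ \cite{Lyu}, which applies this idea to patches of an unknown manifold.
However, their theorem assumes randomly placed errors and patches formed from the clean points, and their bound contains the error of a local linear approximation.

The main contribution of this paper is to determine exactly how many adversarial errors can be tolerated in approximating a function over an unknown manifold, and to show that up to this number they have no effect on the rate.
Suppose that $s$ entries of each sample and $s'$ entries of the evaluation point are overwritten, and let $D(\MM)$ be the least number of nonzero entries in a secant or a tangent vector.
Theorems \ref{thm:order} and \ref{thm:sharp} show that the optimal error is of order $h^{m+1}$ if
\[
2(s+s')<D(\MM),
\]
and does not tend to zero otherwise.
Theorem \ref{thm:stone} gives the optimal statistical rate under the same condition, with noise that decays neither in the domain nor in the target.
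Finally, Proposition \ref{prop:fast} evaluates the approximant in time independent of $n$.
After one pass over a bounded number of samples, this applies also in the original setting of \cite{SAL} (Section \ref{sec:reach}).
Our constants are large, and we make no claim about practical efficiency.

The usual plan, which is to reconstruct the manifold and then approximate over it, is not available here, because the adversary may rewrite a coordinate consistently in all the samples.
He may instead spread the errors so that no coordinate is clean on all the neighbors of a point.
We therefore do not try to locate the errors.
We use $d$ of the recorded entries as a chart, and accept this chart if polynomials over it explain enough of the other entries.
An accepted chart may be forged.
The point of the proof is that, on a fixed fraction of the samples, the true positions are nevertheless a polynomial function of the forged ones, and this forces the correct value at the evaluation point.

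Section \ref{sec:prelim} presents the setting and two lemmas.
Section \ref{sec:main} contains the construction, the main theorems and the algorithm.
Section \ref{sec:examples} verifies the assumptions in several examples.

\section{Preliminaries -- MLS and the distance of a manifold}\label{sec:prelim}
\subsection{MLS Over Irregular Sites}
Let $\Pi_m^d$ denote the polynomials of degree at most $m$ on $\RR^d$, where $m\ge1$.
Given values $\psi_i$ at sites $x_i\in\RR^d$ near the origin, MLS fits $g\in\Pi_m^d$ by weighted least-squares and returns $g(0)$.
In \cite{SAL} the sites are the projections of the samples onto a fitted tangent plane, and they fill a neighborhood of the origin.
Our sites will in effect be chosen by the adversary, so we need stability for any set of positive density.
This is supplied by a discrete Remez inequality (cf.\ \cite{Yomdin}).

For $b>0$ and an integer $R$, partition $\Omega=[-b,b]^d$ into $(2R)^d$ cubes of side $b/R$, which we call \emph{cells}.

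\begin{Lemma}\label{lem:remez}
For every $\ell$ and $\beta>0$ there are $R_0$ and $C_0$, depending only on $d,\ell,\beta$, with the following property.
Let $R\ge R_0$, and let the points $x_i\in\Omega$ carry weights $w_i\ge0$ whose sum is at most $1$ in each cell and at least $\beta R^d$ in total. Then
\[
\max_\Omega|W|^2\le C_0R^{-d}\sum_i w_iW(x_i)^2,\qquad W\in\Pi_\ell^d .
\]
\end{Lemma}
\begin{proof}
Normalize so that $b=1$ and $\max_\Omega|W|=1$.
These polynomials have a common Lipschitz constant on $\Omega$.
By the multivariate Remez inequality \cite{BG}, there is $a>0$ such that $\{x\in\Omega:|W(x)|\le2a\}$ has volume at most $\beta/2$ for all of them.
For large $R$, every cell that meets $\{|W|\le a\}$ lies in this set, so there are at most $\beta R^d/2$ such cells.
The remaining cells carry weight at least $\beta R^d/2$, and $|W|>a$ on them.
\end{proof}

\subsection{The Distance of a Manifold}
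We view a manifold as an error correcting code.

\begin{definition}[Distance]
For a closed submanifold $\MM\subset\RR^n$, let $D(\MM)$ be the least number of nonzero entries of a nonzero vector that is either tangent to $\MM$ or of the form $p-p'$ with $p,p'\in\MM$.
\end{definition}

To obtain constants independent of $n$ we need a quantitative version.
Let $(\MM,\dist)$ be a compact metric space, let $X:\MM\to\RR^n$ assign to each point its vector of entries, and let $\psi:\MM\to\RR$.
Sets of coordinates are measured by a probability $\pi$ on $\{1,\dots,n\}$.
In the basic case $\MM$ is a submanifold, $X$ is the inclusion, and $\pi$ is uniform.

\subsubsection*{Manifold Assumptions}
There are constants $L\ge1$ and $\gamma,\Delta\in(0,1]$ such that for every $p\in\MM$:
\begin{enumerate}
\item[(M1)] There is a map $\varphi_p:\{t\in\RR^d:|t|\le1/L\}\to\MM$, with $\varphi_p(0)=p$, that changes distances by a factor of at most $2$. Its image contains all points within $1/(4L)$ of $p$.
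\item[(M2)] There are $q_0,q_1,\dots,q_n\in\Pi_m^d$, vanishing at $0$ and with coefficients bounded by $L$, such that for each $|t|\le1/L$,
\begin{gather*}
|\psi(\varphi_p(t))-\psi(p)-q_0(t)|\le L|t|^{m+1},\\
\pi\{u:|X_u(\varphi_p(t))-X_u(p)-q_u(t)|>L|t|^{m+1}\}\le\gamma .
\end{gather*}
\item[(M3)] For every $p'\in\MM$,
$\;\pi\{u:|X_u(p)-X_u(p')|\ge\dist(p,p')/L\}\ge\Delta$.
\end{enumerate}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,m,L,\gamma$.

Fix $p$. For a tuple of coordinates $T=(u_1,\dots,u_d)$ write $q_T=(q_{u_1},\dots,q_{u_d})$.
Call $T$ \emph{regular} if each $\nabla q_{u_j}(0)$ is at distance at least $1/(4L)$ from the span of the preceding ones.
We write $T\subset G$ when all entries of $T$ belong to $G$, and $\pi^d$ for the product measure on tuples.

\begin{Lemma}[Charts made of coordinates]\label{lem:charts}
\begin{enumerate}
\item If $\pi(G)\ge1-\Delta+2\gamma$, then $\pi^d\{T\subset G: T\text{ is regular}\}\ge\gamma^d$.
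\item There is a constant $c_0>0$ such that, for regular $T$ and $|t|,|t'|\le c_0$,
\begin{equation}\label{eq:bilip}
|q_T(t)-q_T(t')|\ge c|t-t'| .
\end{equation}
Moreover, there is a polynomial map $F_T:\RR^d\to\RR^d$ of degree at most $m$, with $F_T(0)=0$ and coefficients bounded by $C$, such that
\begin{equation}\label{eq:inverse}
|F_T(y)-t|\le C\big(|t|^{m+1}+|y-q_T(t)|\big)
\end{equation}
whenever $|t|\le c_0$ and $|y-q_T(t)|\le1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $v$ be a unit vector, and apply (M2) and (M3) to $p'=\varphi_p(\lambda v)$.
On a set of coordinates of measure at least $\Delta-\gamma$ we get $|q_u(\lambda v)|\ge\lambda/(2L)-L\lambda^{m+1}$.
For small $\lambda$ this gives
\[
\pi\{u:|\nabla q_u(0)\cdot v|\ge1/(4L)\}\ge\Delta-\gamma .
\]
Now choose $u_1,\dots,u_d$ in turn, taking $v$ orthogonal to the gradients already chosen.
At each step the suitable elements of $G$ have measure at least $\gamma$, which proves the first statement.

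For regular $T$, the matrix $Dq_T(0)$ has entries bounded by $L$ and determinant of modulus at least $(4L)^{-d}$.
Its inverse is therefore bounded, and \eqref{eq:bilip} follows.
Let $F_T$ be the Taylor polynomial of degree $m$ of the local inverse of $q_T$.
Then $F_T(q_T(t))-t$ has bounded coefficients and no terms of degree at most $m$.
Since $F_T$ is Lipschitz on bounded sets, we obtain \eqref{eq:inverse}.
\end{proof}

\section{Extending MLS to Corrupted Samples}\label{sec:main}
We treat scalar functions. Vector valued ones are handled one component at a time.

\subsubsection*{Corrupted Sampling Assumptions}
\begin{enumerate}
\item The Manifold Assumptions hold.
\item The unknown points $p_1,\dots,p_N\in\MM$ have fill distance at most $h$.
\item We observe $r_i\in\RR^n$ with $\pi\{u:|r_{iu}-X_u(p_i)|>\sigma\}\le\eps$, together with $\psi_i=\psi(p_i)+e_i$.
\item The evaluation point $r\in\RR^n$ satisfies $\pi\{u:|r_u-X_u(p)|>\sigma\}\le\eps'$ for an unknown $p\in\MM$.
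\item With $\beps=\eps+\eps'$,
\begin{equation}\label{eq:threshold}
2\beps+6\gamma\le\Delta .
\end{equation}
\end{enumerate}
Our goal is to approximate $\psi(p)$.
The positions and values of the gross errors are arbitrary and may be coordinated across all the points.
The remaining entries may be perturbed by up to $\sigma$.
The construction uses $\pi$ and the numbers $d,m,L,\gamma,\beps,\sigma,h$, and nothing else about $\MM$, $X$ or $\psi$.

\subsection{Constructing The Robust Approximation}\label{sec:construct}
The construction has a radius $b$, and a tolerance $\tau$, which satisfy
\begin{equation}\label{eq:param}
R\max(h,\sigma)\le b\le b_0,\qquad \tau=C_1\zeta,\qquad \zeta=2\sigma+L(6Lb)^{m+1}.
\end{equation}
The constants are fixed in the following order.
First come $C_1$ and the density constants that appear below.
Then the integer $R\ge6$ is taken large, and finally $b_0$ is taken small.
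In particular $\zeta\le3b/R$, $6Lb\le c_0$ and $\sqrt d(\tau+\zeta)\le1$.
The constants in Lemmas \ref{lem:nbr}--\ref{lem:forged} do not depend on $R$.

Call a number \emph{high} if it is at least $1-\beps-\gamma$, and \emph{low} if it is less than $1-\beps-2\gamma$.
A \emph{test} accepts high numbers and rejects low ones, and may give either answer in between.
Put $y_{iu}=r_{iu}-r_u$.

\medskip\noindent\textbf{Step 1 - The neighbors.}
Let $\NN$ be the set of $i$ for which $\pi\{u:|y_{iu}|\le b\}$ passes the test.

\medskip\noindent\textbf{Step 2 - The charts.}
A tuple $T$ assigns to each sample the site $x_i=(y_{iu})_{u\in T}\in\RR^d$.
A pair $(T,I)$ with $I\subset\NN$ is \emph{admissible} if $\#I\ge\beta R^d$, the sites $x_i$ with $i\in I$ lie in distinct cells of $\Omega$, and the score
\begin{equation}\label{eq:score}
S(T,I)=\sum_u\pi_u\max_{P\in\Pi_m^d,\;P(0)=0}\frac{\#\{i\in I:|y_{iu}-P(x_i)|\le\tau\}}{\#I}
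\end{equation}
passes the test. Here $\beta>0$ is a constant specified below.

\medskip\noindent\textbf{Step 3 - The fit.}
Minimize $\sum_{i\in I}(g(x_i)-\psi_i)^2$ over $g\in\Pi_m^d$ and over the admissible pairs, and set $\widetilde\psi(r)=g(0)$.

\medskip
We prepare for the error bound with three lemmas.
Throughout, $q_u$ are the polynomials of (M2) at the point $p$.

\begin{Lemma}[Neighbors]\label{lem:nbr}
If $i\in\NN$, then $p_i=\varphi_p(t_i)$ with $|t_i|\le6Lb$, and
\begin{equation}\label{eq:Gi}
\pi(G_i)\ge1-\beps-\gamma,\qquad |\psi(p_i)-\psi(p)-q_0(t_i)|\le\zeta,
\end{equation}
where $G_i=\{u:|y_{iu}-q_u(t_i)|\le\zeta\}$.
Conversely, there is $c_1>0$ such that if $p_i=\varphi_p(t_i)$ with $|t_i|\le c_1b$, then $|y_{iu}|\le b$ for all $u\in G_i$, and $i\in\NN$.
\end{Lemma}
\begin{proof}
For $i\in\NN$ we have $|X_u(p_i)-X_u(p)|\le b+2\sigma\le3b$ on a set of measure at least $1-2\beps-2\gamma>1-\Delta$.
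By (M3), $\dist(p_i,p)\le3Lb$, and (M1) provides $t_i$.
Assumption (M2) gives \eqref{eq:Gi} for any sample with $|t_i|\le6Lb$.
If $|t_i|\le c_1b$ with $c_1$ small, then $|y_{iu}|\le C|t_i|+\zeta\le b$ on $G_i$, whose measure is high.
\end{proof}

For regular $T$ and $u=0,\dots,n$, let $P_u^T$ be the truncation of $q_u\circ F_T$ to degree $m$. Then $P^T_u(0)=0$ and
\begin{equation}\label{eq:trunc}
|P_u^T-q_u\circ F_T|\le Cb^{m+1}\le C\zeta\quad\text{on }\Omega .
\end{equation}

\begin{Lemma}[Existence of clean charts]\label{lem:clean}
Let $J$ be a set of samples with $|t_i|\le c_1b$, and let $J_T=\{i\in J:T\subset G_i\}$.
The set $\TT$ of regular tuples with $\#J_T\ge\frac12\gamma^d\,\#J$ satisfies $\pi^d(\TT)\ge\frac12\gamma^d$.
If $C_1$ is large enough, then for $T\in\TT$ and $i\in J_T$ we have $x_i\in\Omega$ and
\begin{equation}\label{eq:clean}
|y_{iu}-P_u^T(x_i)|\le\tau\quad(u\in G_i),\qquad|\psi(p_i)-\psi(p)-P_0^T(x_i)|\le\tau .
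\end{equation}
\end{Lemma}
\begin{proof}
Consider the function of $T$ that equals $\#J_T/\#J$ on regular tuples and $0$ on the others.
It is at most $1$, and its mean is at least $\gamma^d$ by Lemma \ref{lem:charts} applied to each $G_i$.
This proves the first claim.
For $i\in J_T$ we have $x_i\in\Omega$ by Lemma \ref{lem:nbr}, and $|x_i-q_T(t_i)|\le\sqrt d\,\zeta$.
Hence $|F_T(x_i)-t_i|\le C\zeta$ by \eqref{eq:inverse}.
With \eqref{eq:trunc} this gives $|P_u^T(x_i)-q_u(t_i)|\le C\zeta$ for $u=0,\dots,n$, and \eqref{eq:clean} follows.
\end{proof}

The next lemma is the main step. Nothing is assumed in it about the origin of the sites.

\begin{Lemma}[Forged charts]\label{lem:forged}
Let $I\subset\NN$, and let arbitrary points $x_i\in\RR^d$, $i\in I$, carry nonnegative weights.
Let $P_1,\dots,P_n\in\Pi_m^d$ vanish at $0$, and suppose that the weighted mean over $i$ of $\pi\{u:|y_{iu}-P_u(x_i)|\le\tau\}$ is not low.
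Then there are a set $I'\subset I$, carrying at least a fraction $\gamma^{d+1}$ of the weight, and a polynomial map $\Phi:\RR^d\to\RR^d$ of degree at most $m^2$, such that
\[
\Phi(0)=0,\qquad|\Phi(x_i)-t_i|\le C\tau\quad(i\in I').
\]
\end{Lemma}
\begin{proof}
Let $H_i=\{u\in G_i:|y_{iu}-P_u(x_i)|\le\tau\}$.
By \eqref{eq:Gi} and \eqref{eq:threshold}, the weighted mean of $\pi(H_i)$ is at least
\[
(1-\beps-2\gamma)-(\beps+\gamma)\ge1-\Delta+3\gamma .
\]
So the indices with $\pi(H_i)\ge1-\Delta+2\gamma$ carry at least a fraction $\gamma$ of the weight.
Apply Lemma \ref{lem:charts} to each of these sets $H_i$, and average over tuples.
We obtain a single regular tuple $T'$ such that $I'=\{i:T'\subset H_i\}$ carries at least a fraction $\gamma^{d+1}$ of the weight.
Write $P_{T'}=(P_u)_{u\in T'}$.
For $i\in I'$ we have $|P_{T'}(x_i)-q_{T'}(t_i)|\le\sqrt d(\tau+\zeta)$.
By \eqref{eq:inverse}, the map $\Phi=F_{T'}\circ P_{T'}$ has the required properties.
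\end{proof}

\begin{Theorem}[Approximation order for corrupted samples]\label{thm:order}
Let the Corrupted Sampling Assumptions hold with $|e_i|\le\sigma_\psi$ and $\sigma\le h\le h_0$, and take $b=Rh$.
Then an admissible pair exists, and for every evaluation point,
\begin{equation}\label{eq:main}
|\widetilde\psi(r)-\psi(p)|\le C\,(h^{m+1}+\sigma+\sigma_\psi).
\end{equation}
The constants $C$ and $h_0$ depend only on $d,m,L,\gamma$.
\end{Theorem}
\begin{proof}
The proof has two parts:
\begin{enumerate}
\item We exhibit an admissible pair with a small residual.
\item We show that any admissible pair with a small residual gives the right value.
\end{enumerate}

Take a cubic lattice of spacing $(B+4)h$ in the ball $|t|\le c_1b/2$, where $B$ is a constant.
For each lattice point $t$ choose a sample within $h$ of $\varphi_p(t)$, so that $|t_i-t|\le2h$.
For $R\ge4/c_1$ this gives a set $J$ with
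\[
|t_i|\le c_1b,\qquad|t_i-t_j|\ge Bh\quad(i\ne j),\qquad\#J\ge c_2R^d,
\]
where $c_2$ depends on $B$ but not on $R$.
Let $T\in\TT$, as in Lemma \ref{lem:clean}.
Since $\zeta\le3h$, inequality \eqref{eq:bilip} gives $|x_i-x_j|\ge cBh-6\sqrt d\,h$ for distinct $i,j\in J_T$.
Fix $B$ so that this exceeds the diameter $\sqrt d\,h$ of a cell, and put $\beta=c_2\gamma^d/2$.
By \eqref{eq:Gi} and \eqref{eq:clean} the score $S(T,J_T)$ is high, so $(T,J_T)$ is admissible.
The polynomial $\psi(p)+P_0^T$ fits each $\psi_i$, $i\in J_T$, to within $\tau+\sigma_\psi$.
Consequently the minimizer $(T,I,g)$ of Step 3 satisfies
\begin{equation}\label{eq:res}
\sum_{i\in I}(g(x_i)-\psi_i)^2\le(2R)^d(\tau+\sigma_\psi)^2 .
\end{equation}

Now apply Lemma \ref{lem:forged} to this minimizer, with unit weights and with the polynomials that attain the maxima in \eqref{eq:score}.
We get $\Phi$, and a set $I'$ of at least $\gamma^{d+1}\beta R^d$ sites in distinct cells. Put
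\[
W=g-\psi(p)-q_0\circ\Phi\in\Pi_{m^3}^d .
\]
Since $\Phi(0)=0$ and $q_0(0)=0$, we have $W(0)=\widetilde\psi(r)-\psi(p)$.
For $i\in I'$, \eqref{eq:Gi} gives
\[
|W(x_i)|\le|g(x_i)-\psi_i|+\sigma_\psi+C\tau .
\]
Choose $R$ so that Lemma \ref{lem:remez} applies with degree $m^3$ and density $\gamma^{d+1}\beta$.
That lemma and \eqref{eq:res} give $|W(0)|\le C(\tau+\sigma_\psi)$.
As $\tau\le C(\sigma+h^{m+1})$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The samples need not be separated. Hence, if $h<\sigma\le h_0$, we may replace $h$ by $\sigma$, and \eqref{eq:main} still holds.
\end{remark}

\begin{remark}
The approximant can be made smooth.
Fix the thresholds of the tests, break ties in a fixed order, and put $\widetilde\psi(r)=0$ when no pair is admissible.
Then $\widetilde\psi$ is measurable, and it is bounded by Lemma \ref{lem:remez}.
Run the construction with $\sigma+h^{m+1}$ in place of $\sigma$, and convolve $\widetilde\psi$ with a smooth probability density supported in $[-h^{m+1},h^{m+1}]^n$.
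The result belongs to $C^\infty(\RR^n)$ and satisfies \eqref{eq:main}.
\end{remark}

\subsection{Sharpness of The Threshold}
Let $\MM\subset\RR^n$ be a closed $C^{m+1}$ submanifold of dimension $d\ge1$, with the Euclidean distance and the inclusion $\iota$.
Let $\mathcal F_\eta$ consist of the pairs $(X,\psi)$ with $\|\psi\|_{C^{m+1}}\le1$ and $\|X-\iota-a\|_{C^{m+1}}\le\eta$ for some $a\in\RR^n$.
Thus the shape of the manifold is known up to $\eta$, and its position is unknown.
Suppose that up to $s$ entries of each sample and $s'$ entries of the evaluation point are overwritten, and that there is no other noise.
Let $E_\eta(h)$ be the least worst case error of any method, over $\mathcal F_\eta$, sample sets of fill distance at most $h$, evaluation points and corruptions.

\begin{Theorem}[Dichotomy]\label{thm:sharp}
For every such manifold:
\begin{enumerate}
\item If $2(s+s')<D(\MM)$, then $ch^{m+1}\le E_\eta(h)\le Ch^{m+1}$ for all small $\eta$ and $h$, with constants depending on $\MM$ and $m$.
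\item If $2(s+s')\ge D(\MM)$, then $\inf_{h>0}E_\eta(h)>0$ for every $\eta>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The normalized secants and the unit tangent vectors together form a compact set.
On this set the $D(\MM)$-th largest absolute value of an entry is continuous and positive, so it is bounded below.
Hence (M3) holds for $\iota$ with uniform $\pi$ and $\Delta=D(\MM)/n$.
After doubling $L$, it persists under translations and under perturbations with a small Lipschitz constant.
For large $L$, graph charts over the tangent spaces give (M1), and Taylor's theorem gives (M2) with no exceptional coordinates.
Take $\eps=s/n$, $\eps'=s'/n$ and $\gamma=1/(6n)$.
Then \eqref{eq:threshold} reads $2(s+s')+1\le D(\MM)$, and Theorem \ref{thm:order} gives the upper bound.
For the lower bound, take a sample set that misses a ball of radius $h/2$, and compare $\psi$ with $-\psi$ for a bump of height $ch^{m+1}$ supported there.

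For the second statement, we first find $X$ and $p\ne p'$ such that $X(p')-X(p)$ has at most $2(s+s')$ nonzero entries.
If $D(\MM)$ is attained by a secant, take $X=\iota$.
If it is attained by a unit tangent vector $v$, choose $p,p'$ with $v'=(p'-p)/|p'-p|$ close to $v$, and let $X(z)=z+\langle z,v'\rangle(v-v')$.
Then $X$ is within $\eta$ of $\iota$, and $X(p')-X(p)$ is a multiple of $v$.

Write $X(p')-X(p)=a+a'$, where $a$ and $a'$ have at most $2s$ and $2s'$ nonzero entries, and fix $\psi$ with $\psi(p)\ne\psi(p')$.
Compare the model $(X,\psi)$ evaluated at $p'$ with the model $(X+a,\psi)$ evaluated at $p$.
The samples $X(p_i)$ and $X(p_i)+a$ differ in at most $2s$ entries, so some $r_i$ is obtained from each of them by changing at most $s$ entries.
The evaluation points $X(p')$ and $X(p)+a$ differ by $a'$, so some $r$ is obtained from each by changing at most $s'$ entries.
The function values coincide as well.
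Every method therefore errs by at least $|\psi(p)-\psi(p')|/2$ in one of the models, whatever the sample set.
\end{proof}

\begin{remark}
The same comparison shows that, for $s\ge1$, the samples do not determine the manifold to within any finite Hausdorff distance, since one coordinate can be shifted arbitrarily in all of them.
\end{remark}

\subsection{Random Noise in The Function Values}
When the $e_i$ are random and of fixed size, many samples must be averaged.
A small residual then no longer certifies a chart, since the bias caused by misplaced samples is hidden in the noise.
We require instead that the residuals be uncorrelated with polynomials on every subset of samples that a competing local model explains.

\begin{Theorem}[Regression rate]\label{thm:stone}
Let the Corrupted Sampling Assumptions hold, and let the $p_i$ be $(h/L)$-separated.
Let $r_1,\dots,r_N,r$ be fixed, and let the $e_i$ be independent, with mean zero and variance at most $\sigma_\psi^2$.
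For every $b$ satisfying \eqref{eq:param}, with suitable constants $R$ and $b_0$, there is an estimator $\widehat\psi$ such that
\[
\EE|\widehat\psi(r)-\psi(p)|\le C\big(b^{m+1}+\sigma+\sigma_\psi(h/b)^{d/2}\big).
\]
In particular, for $\sigma=0$, fixed $\sigma_\psi$ and $N\asymp h^{-d}$, the error is $\OO\big(N^{-\frac{m+1}{2(m+1)+d}}\big)$.
\end{Theorem}

The last rate is optimal even for clean locations on a known flat domain \cite{Stone}.
The two models in the proof of Theorem \ref{thm:sharp} remain indistinguishable under this noise, so the threshold is sharp here as well.

\begin{proof}
Put $K=(b/h)^d$. By separation and Lemma \ref{lem:nbr}, $\#\NN\le CK$.

\medskip\noindent\emph{The estimator.}
Fix a tuple $T$. All sums below run over the $i\in\NN$ with $x_i\in\Omega$.
Let $\chi$ equal $0$ on low numbers and $1$ on high numbers, and be linear in between.
For a family of polynomials $P=(P_1,\dots,P_n)$ and a tolerance $\kappa$, put
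\[
\alpha_i(P,\kappa)=\pi\{u:|y_{iu}-P_u(x_i)|\le\kappa\},\qquad w_i(P,\kappa)=\chi(\alpha_i(P,\kappa)).
\]
Call $P$ \emph{feasible} if its members lie in $\Pi_m^d$ and vanish at $0$, and the weights $w_i(P,\tau)$ sum to at least $\beta_1K$ in total and to at most $B_1KR^{-d}$ in each cell.
Let $\tau'=C_2\tau$. The constants $\beta_1,B_1,C_2$ are specified below and do not depend on $R$.
For $g\in\Pi_m^d$ define
\[
\Gamma(P,g)=\sup_{P',f}\frac1K\Big|\sum_iw_i(P,\tau)\,w_i(P',\tau')\,f(x_i)\,(\psi_i-g(x_i))\Big| ,
\]
where $P'$ ranges over all families in $\Pi_{m^3}^d$, and $f\in\Pi_{m^3}^d$ satisfies $|f|\le1$ on $\Omega$.
Let $\Gamma_T$ be the minimum of $\Gamma$ over feasible $P$ and all $g$, attained with $g=g_T$.
If no family is feasible, put $\Gamma_T=\infty$.
Choose a probability vector $\lambda$ on tuples that minimizes $\sum_T\lambda_T\Gamma_T$ subject to $\lambda_T\le2\gamma^{-d}\pi^d(T)$, and set
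\[
\widehat\psi(r)=\sum_T\lambda_T\,g_T(0).
\]

\medskip\noindent\emph{The noise.}
Let $Z_T$ be the supremum of $K^{-1}|\sum_iw_i(P,\tau)w_i(P',\tau')f(x_i)e_i|$ over all families $P,P'$ in $\Pi_{m^3}^d$ and all $f$ as above. We claim that
\begin{equation}\label{eq:noise}
\EE Z_T\le C\sigma_\psi K^{-1/2}.
\end{equation}
It suffices to treat a fixed monomial $f$ in $x/b$.
By symmetrization we may insert independent random signs $\xi_i$ and condition on $z_i=f(x_i)e_i$.
Use the identity $2ww'=(w+w')^2-w^2-w'^2$, and apply the contraction principle \cite[Theorem 4.12]{LT} to the square and then to $\chi$.
This reduces the problem to bounding, for $\kappa\in\{\tau,\tau'\}$,
\[
\EE_\xi\sup_P\Big|\sum_i\xi_iz_i\alpha_i(P,\kappa)\Big|
\le\sum_u\pi_u\,\EE_\xi\sup_{P_u}\Big|\sum_i\xi_iz_i\mathbf 1\{|y_{iu}-P_u(x_i)|\le\kappa\}\Big| .
\]
For each $u$, the sets on the right are cut out by two linear inequalities in a space of bounded dimension, so they form a class of bounded VC dimension.
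Dudley's inequality, with the covering bound for such classes under the measure $z_i^2/|z|^2$, bounds each expectation by $C|z|$ \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW}.
Since $\EE|z|\le C\sigma_\psi\sqrt K$, we obtain \eqref{eq:noise}.

\medskip\noindent\emph{Locating a sample.}
Let $i\in\NN$ and $|t|\le c_0$. Then
\begin{equation}\label{eq:locate}
\pi\{u:|y_{iu}-q_u(t)|\le\kappa\}\text{ is not low}\quad\Longrightarrow\quad|t-t_i|\le C(\kappa+\zeta).
\end{equation}
Indeed, the intersection of this set with $G_i$ has measure at least $1-\Delta+3\gamma$.
It therefore contains a regular tuple, to which \eqref{eq:bilip} applies.

\medskip\noindent\emph{Clean charts have small $\Gamma_T$.}
Let $J$ consist of all samples with $|t_i|\le c_1b$, so that $\#J\ge cK$.
Let $T\in\TT$, as in Lemma \ref{lem:clean}, and take $P=(P_u^T)_{u\ge1}$.
By \eqref{eq:clean}, $w_i(P,\tau)=1$ on $J_T$.
The total weight is thus at least $\beta_1K$ for a constant $\beta_1$.
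Whenever $w_i(P,\tau)>0$, \eqref{eq:trunc} and \eqref{eq:locate} give
\begin{equation}\label{eq:pure}
|F_T(x_i)-t_i|\le C\tau .
\end{equation}
Since $\tau\le Cb/R$, the samples of positive weight in one cell have their $t_i$ in a ball of radius $Cb/R$.
By separation there are at most $B_1KR^{-d}$ of them, for a constant $B_1$.
Hence $P$ is feasible.
With $g=\psi(p)+P_0^T$, \eqref{eq:pure} also gives $|\psi(p_i)-g(x_i)|\le C\tau$ for all samples of positive weight. Therefore
\begin{equation}\label{eq:complete}
\Gamma_T\le C\tau+Z_T,\qquad T\in\TT .
\end{equation}

\medskip\noindent\emph{A small $\Gamma_T$ forces the right value.}
Let $T$ be any tuple with $\Gamma_T<\infty$, let $(P,g_T)$ be the minimizer, and write $w_i=w_i(P,\tau)$.
Lemma \ref{lem:forged} provides $\Phi$ and $I'$ with $\sum_{I'}w_i\ge\gamma^{d+1}\beta_1K$.
For large $R$, Lemma \ref{lem:remez} applies to the weights $w_iR^d/(B_1K)$ on $I'$, and gives
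\begin{equation}\label{eq:norming}
\max_\Omega|W|^2\le\frac CK\sum_{i\in I'}w_iW(x_i)^2,\qquad W\in\Pi_{m^3}^d .
\end{equation}
Applied to the components of $\Phi$, this shows that $|\Phi|\le Cb\le c_0$ on $\Omega$.

Take the competing family $P'_u=q_u\circ\Phi$, and write $w_i'=w_i(P',\tau')$.
For $i\in I'$ and $u\in G_i$ we have $|y_{iu}-P_u'(x_i)|\le\zeta+C\tau$.
So $w_i'=1$ on $I'$ if $C_2$ is large enough.
On the other hand, if $w_i'>0$, then \eqref{eq:locate} gives $|\Phi(x_i)-t_i|\le C\tau$.
With $W=\psi(p)+q_0\circ\Phi-g_T$, it follows that
\[
|\psi_i-g_T(x_i)-W(x_i)-e_i|\le C\tau\qquad\text{whenever }w_i'>0 .
\]
If $W\ne0$, use $P'$ and $f=W/\max_\Omega|W|$ in the definition of $\Gamma$. By \eqref{eq:norming},
\[
c\max_\Omega|W|\le\frac1K\sum_iw_iw_i'f(x_i)W(x_i)\le\Gamma_T+Z_T+C\tau .
\]
Evaluating $W$ at $0$, we obtain
\begin{equation}\label{eq:sound}
|g_T(0)-\psi(p)|\le C(\Gamma_T+Z_T+\tau).
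\end{equation}

\medskip\noindent\emph{Conclusion.}
The normalized restriction of $\pi^d$ to $\TT$ satisfies the constraint on $\lambda$.
By \eqref{eq:complete}, therefore, $\sum_T\lambda_T\Gamma_T\le C\tau+C\sum_T\pi^d(T)Z_T$.
Averaging \eqref{eq:sound} with respect to $\lambda$ gives the same bound for $|\widehat\psi(r)-\psi(p)|$.
Taking expectations and using \eqref{eq:noise} proves the inequality.
For the rate, take $b\asymp N^{-1/(2(m+1)+d)}$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:stone} the corruption may depend on everything except the random errors $e_i$.
We do not claim that this estimator can be computed in polynomial time.
\end{remark}

\subsection{Algorithm Description}
We return to the approximant of Section \ref{sec:construct}.
Both of its tests concern averages over $u$ and allow a slack of $\gamma$, so they can be carried out by sampling.
\begin{enumerate}
\item Draw $C\log N$ coordinates from $\pi$, and use them to estimate $\pi\{u:|y_{iu}|\le b\}$ for every $i$. Let $\NN$ consist of the indices whose estimate is at least $1-\beps-\frac32\gamma$.
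\item Draw $C\log N$ tuples $T$ from $\pi^d$, and $C\log N$ fresh coordinates. For each of these tuples and each $I\subset\NN$, check the conditions on the sites, estimate $S(T,I)$ from the fresh coordinates, and apply the same threshold.
\item Perform Step 3 over the pairs that were accepted.
\end{enumerate}

\begin{prop}[Cost independent of $n$]\label{prop:fast}
In the setting of Theorem \ref{thm:order}, let the $p_i$ be $(h/L)$-separated, and let the data be fixed before the random draws.
With probability at least $1-1/N$, the algorithm returns a value satisfying \eqref{eq:main} after $\OO(N\log N)$ operations.
It reads $\OO(\log N)$ entries of $r$ and of each $r_i$.
\end{prop}
\begin{proof}
Every estimated quantity is the mean of a function with values in $[0,1]$.
By Hoeffding's inequality and a union bound, all estimates of the first step are accurate to within $\gamma/2$, except with probability $1/(3N)$.
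They then form a valid test, and $\#\NN\le C$ by Lemma \ref{lem:nbr} and separation.
The second step thus examines $\OO(\log N)$ pairs, and the same argument applies to their scores.
Since $\pi^d(\TT)\ge\gamma^d/2$, one of the tuples lies in $\TT$, except with probability $1/(3N)$.
The proof of Theorem \ref{thm:order} uses nothing more.
Each maximum in \eqref{eq:score} is found by solving one linear feasibility problem of bounded size for each subset of $I$.
The total cost is $\OO(N\log N+\log^2N)$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Generic Measurements}
Let $\MM\subset\RR^{n_0}$ be a closed $C^{m+1}$ manifold, and let $X(p)=Ap$, where $A$ is an $n\times n_0$ matrix with independent standard Gaussian entries and $n>2d$.
As in the proof of Whitney's embedding theorem, almost surely every $2d+1$ rows of $A$ define an embedding of $\MM$.
No secant or tangent vector of $A\MM$ then vanishes in $2d+1$ entries, so $D(A\MM)\ge n-2d$.
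The full approximation order is therefore attained whenever $s+s'<n/2-d$.

The constants stay bounded as $n\to\infty$.
Indeed, fix $\Delta<1$ and $\gamma>0$, and take $L$ large.
With probability tending to one, all but a fraction $\gamma$ of the rows have norm below a fixed bound, which gives (M2).
The uniform law of large numbers for slabs in $\RR^{n_0}$ gives (M3).
Thus any fixed fractions with $\eps+\eps'<1/2$ are tolerated.

\subsection{Smooth Manifolds With Bounded Noise}\label{sec:reach}
We now show that the setting of \cite{SAL} satisfies our assumptions for suitable weights $\pi$, with no incoherence condition.
Let $\MM\subset\RR^n$ have diameter at most $L_0$, and satisfy (M1) with the constant $L_0$ for the Euclidean distance.
Suppose that the derivatives of $\varphi_p$ and $\psi\circ\varphi_p$ of orders $1,\dots,m+1$ are bounded by $L_0$ in the Euclidean norm.
Let all locations be perturbed by vectors of norm at most $\sigma_\MM$.

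First, $\MM$ has width at least a constant $c_3=c_3(d,L_0)>0$ in the direction of every unit secant $v=(p'-p)/|p'-p|$.
This is clear when $|p'-p|$ is bounded below.
Otherwise $p'=\varphi_p(t)$ with $t$ small, and Taylor's theorem gives
\[
\langle v,\varphi_p(\lambda t/|t|)-p\rangle\ge\lambda\big(\tfrac12-C|t|-C\lambda\big)\ge\lambda/4
\]
for a small constant $\lambda$.

Let $\{z_1,\dots,z_k\}$ be at Hausdorff distance at most $c_3/4$ from $\MM$.
For small $h$ and $\sigma_\MM$, a random selection from a separated sample has this property with high probability, with $k$ depending on the covering numbers of $\MM$ but not on $n$ or $N$. Put
\[
V=\sum_j|z_j-z_1|^2,\qquad\pi_u=\frac1V\sum_j(z_{ju}-z_{1u})^2,\qquad X_u(p)=\frac{p_u}{\sqrt{\pi_u}},
\]
where $p_u$ is the $u$-th entry of $p$ and coordinates with $\pi_u=0$ are dropped.
This is sampling by squared length, as in \cite{FKV}.
For each unit secant $v$ there is $j$ with $|\langle v,z_j-z_1\rangle|\ge c_3/4$.
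Since $|z_{ju}-z_{1u}|\le\sqrt{V\pi_u}$, the variable $|v_u|/\sqrt{\pi_u}$ has $\pi$-mean at least $\mu=c_3/(4\sqrt V)$, and its second moment is at most $1$.
By the Paley--Zygmund inequality it is at least $\mu/2$ with probability at least $\mu^2/4$.
As $V\le Ck$, this proves (M3) with constants independent of $n$.

For any $y\in\RR^n$, Chebyshev's inequality gives $\pi\{u:|y_u|/\sqrt{\pi_u}>\lambda|y|\}\le\lambda^{-2}$.
Applying this to the Taylor coefficients and the remainder of $\varphi_p$, and taking $q_u=0$ where a coefficient is large, we get (M2) with $\gamma=\Delta/12$.
Applying it to the noise, we get $\eps=\eps'=\Delta/8$ and $\sigma=C\sigma_\MM$.
Hence the error is $\OO(h^{m+1}+\sigma_\MM+\sigma_\psi)$.
The weights, and a table for sampling from them, are computed once in $\OO(kn)$ operations.
Under the conditions of Proposition \ref{prop:fast}, the cost of each later evaluation is independent of $n$.

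\subsection{Images With Edges and Occlusions}
The high dimensional experiment of \cite{SAL} uses photographs of a rotating object.
Because of their moving edges, such families of images are not differentiable in $L^2$ \cite{DG}.
Let $\MM$ be the space of poses and let $X_u$ be the intensity of pixel $u$.
Suppose that, as the pose varies in a ball of a small fixed radius, edges cross at most a fraction $\gamma$ of the pixels, and that the other intensities have bounded derivatives up to order $m+1$.
Then (M2) holds by Taylor's theorem.
Assumption (M3) asks that every change of pose alter the shading of a fraction $\Delta$ of the pixels in proportion to its size, which excludes flat silhouettes.
Under these conditions, Theorem \ref{thm:order} approximates smooth functions of the pose to the order $h^{m+1}$, with constants independent of the resolution.
This remains true when every image, including the new one, is arbitrarily occluded on a fraction $(\Delta-6\gamma)/4$ of its pixels.

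\end{document}
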